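\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{assDGP}{Assumption DGP}
\newtheorem*{assLOC}{Assumption LOC}
\newtheorem*{assPR}{Assumption PR}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}
\setlist[enumerate,1]{label=\upshape(\roman*),itemsep=1pt}

\newcommand{\lu}{{\scriptscriptstyle\mathrm{LU}}}
\newcommand{\st}{{\scriptscriptstyle\mathrm{ST}}}
\newcommand{\pr}{{\scriptscriptstyle\mathrm{PR}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\PHI}{\boldsymbol{\Phi}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
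\newcommand{\Pset}{\mathscr{P}}
\newcommand{\wkc}{\rightsquigarrow}
\newcommand{\inprob}{\overset{p}{\to}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Zb}{\bar{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vek}{vec}
\DeclareMathOperator{\tr}{tr}

\title{Quasi-Cointegration and Predictive Regression:\\
A Short Proof of Asymptotic Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Duffy and Simons (2023) showed that when the dominant roots of a
vector autoregression are local to unity, the likelihood ratio process for those
roots and the associated quasi-cointegrating relationships has the same limit as
that of a predictive regression. Their argument treats these parameters as
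implicit functions of the autoregressive coefficients, which must be
differentiated and then locally inverted. We give a shorter proof that runs in
the opposite direction. Once the local parameters are fixed, the autoregressive
coefficients solve a square linear system, and one matrix identity shows how the
solution enters the likelihood. We need no implicit or inverse function theorem,
and no delta method. The assumptions are not strengthened, and the approximation
is uniform on bounded sets, so that the limiting distributions of the maximum
likelihood estimators and likelihood ratio statistics follow by maximising a
quadratic.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

The classical theory of inference on cointegrating relationships (Johansen,
1995) supposes that a vector autoregression (VAR) has a known number of roots
equal to one. Elliott (1998) found that moving these roots by as little as
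$O(n^{-1})$, in a sample of size $n$, can badly distort the size of the usual
tests. Duffy and Simons (2020, 2023) responded by redefining the object of
inference. They call a linear combination of the series
\emph{quasi-cointegrating} if it removes the contribution of the $q$ largest
roots from the impulse responses, a definition that makes sense whether or not
those roots equal one.

The main result of Duffy and Simons (2023; henceforth DS), their Theorem~3.1,
says that near unity the likelihood ratio process for these relationships and
roots behaves like that of a predictive regression. It thus links their problem
to one for which good tests are available (e.g.\ Cavanagh, Elliott and Stock,
1995; Jansson and Moreira, 2006; Elliott, M\"uller and Watson, 2015). The
Gaussian loglikelihood is a quadratic in the VAR coefficients, so the
probabilistic content of the theorem is familiar. The difficulty is that the
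parameters of interest are obtained from those coefficients by solving an
eigenvalue problem, and most of the original proof is spent on this nonlinear
map and its local inverse.

This paper gives a proof that does not require any study of that map. We start
from the parameters of interest, and ask which VAR coefficients produce them.
This is a \emph{linear} problem: prescribing an invariant subspace of the
companion matrix, and the action of the matrix on it, is a linear restriction on
the coefficients (Section~\ref{sec:linear}), and the nuisance parameters supply
just enough further equations to make the system square. We then subtract the
eigenvector equation of the true model from that of the solution, and
premultiply by one fixed matrix. This identifies the coefficient on the nearly
integrated regressors, and also shows that the limiting problem is
nondegenerate. What remains is least squares.

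The theorem is stated in Section~\ref{sec:lr}, with the added conclusion that
the approximation is uniform on bounded sets. Because of that uniformity, the
limit theory for estimators and tests, which was the main subject of Duffy and
Simons (2020), becomes a corollary (Section~\ref{sec:inference}). All proofs are
in the appendices, and they invoke no result of DS.

\begin{notation}
Limits are as $n\to\infty$; $\wkc$ is weak convergence, and `w.p.a.1' means with
probability approaching one. $\norm{\cdot}$ is the Euclidean (Frobenius) norm,
$\norm{x}_{G}^{2}\defeq x^{\T}Gx$, and $\col\{\cdot\}$ stacks its arguments
vertically. Unmarked sums run over $t=1,\dots,n$, and unmarked integrals over
$[0,1]$. A bar denotes the residual from least squares projection on a constant
and a linear trend, over $t=1,\dots,n$ or over $[0,1]$ as appropriate.
\end{notation}

\section{Quasi-cointegration in a VAR}

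\subsection{Model and assumptions}

We observe a series $y_{t}$ of dimension $p=r+q$, generated as
\begin{equation}
y_{t}=\mu+\delta t+x_{t},\qquad x_{t}=\PHI\bx_{t-1}+\varepsilon_{t},
\label{eq:dgp}
\end{equation}
where $\PHI=[\Phi_{1},\dots,\Phi_{k}]\in\reals^{p\times kp}$ and
$\bx_{t}\defeq\col\{x_{t},\dots,x_{t-k+1}\}$.

\begin{assDGP}
$\{\varepsilon_{t}\}$ is i.i.d.\ with mean zero and positive definite variance
$\Sigma$, and $\bx_{0}=0$.
\end{assDGP}

The companion matrix $F(\PHI)$ has $\PHI$ as its first $p$ rows, and
$[I_{(k-1)p},0]$ as its remaining rows. Its eigenvalues
$\lambda_{1},\dots,\lambda_{kp}$, listed by decreasing modulus, are the
\emph{roots} of the VAR. We call the first $q$ of them \emph{dominant}.

\subsection{Quasi-cointegration as a linear restriction}
\label{sec:linear}

For $A\in\reals^{r\times q}$ and $\Lambda\in\reals^{q\times q}$, put
\[
\theta\defeq\begin{bmatrix}A\\ \Lambda\end{bmatrix},\qquad
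R_{\lu}(\theta)\defeq\begin{bmatrix}A\\ I_{q}\end{bmatrix},\qquad
\bR_{\lu}(\theta)\defeq\col\{R_{\lu}(\theta)\Lambda^{k-i}\}_{i=1}^{k}.
\]
The lower rows of a companion matrix only shift blocks. Hence any solution of
$F(\PHI)X=X\Lambda$ has the form $X=\col\{X_{k}\Lambda^{k-i}\}_{i=1}^{k}$, and
\begin{equation}
F(\PHI)\bR_{\lu}(\theta)=\bR_{\lu}(\theta)\Lambda
\quad\Longleftrightarrow\quad
\PHI\bR_{\lu}(\theta)=R_{\lu}(\theta)\Lambda^{k}.
\label{eq:eig}
\end{equation}
For given $\theta$, this is linear in $\PHI$.

As in DS, let $\Pset$ be the set of those $\PHI$ for which
$|\lambda_{q}|>|\lambda_{q+1}|$, and \eqref{eq:eig} holds for some $\theta$ such
that the eigenvalues of $\Lambda$ are the dominant roots. This $\theta$ is
unique, because the invariant subspace belonging to the dominant roots has only
one basis matrix whose last $q$ rows are $I_{q}$. We write it as
$\theta(\PHI)=\col\{A(\PHI),\Lambda_{\lu}(\PHI)\}$. The quasi-cointegrating
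relationships are the rows of $[I_{r},-A(\PHI)]$.

For $\PHI\in\Pset$, let $\bR_{\lu}\defeq\bR_{\lu}(\theta(\PHI))$, and let
$\bR_{\st}$ be a basis matrix for the invariant subspace belonging to the other
roots. Then
\begin{equation}
F(\PHI)=\bR\diag\{\Lambda_{\lu},\Lambda_{\st}\}\bL^{\T},\qquad
\bR\defeq[\bR_{\lu},\bR_{\st}],\qquad
\bL=[\bL_{\lu},\bL_{\st}]\defeq(\bR^{-1})^{\T}.
\label{eq:spectral}
\end{equation}
We write $[R_{\lu},R_{\st}]$ for the last $p$ rows of $\bR$, and
$[L_{\lu},L_{\st}]$ for the first $p$ rows of $\bL$. In particular,
$\bR_{\st}=\col\{R_{\st}\Lambda_{\st}^{k-i}\}_{i=1}^{k}$.

\subsection{Connections to the literature}

The only earlier proof of Theorem~\ref{thm:main} known to us is that of DS. They
use the perturbation theory of invariant subspaces and the implicit function
theorem to show that $\theta(\PHI)$ is smooth (their Lemma~B.1). They compute
its Jacobian by solving a Sylvester equation under an auxiliary normalisation
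(Lemma~B.2), and show that it is nonsingular by means of Johansen's rank
condition and a resolvent formula for matrix polynomials (Lemma~B.3). There
follow a delta method that accommodates two rates of convergence
(Proposition~C.2), an application of the inverse function theorem (Lemma~D.1),
and an analysis of first-order conditions for the nuisance parameters
(Lemma~D.4). Here the first five of these steps are replaced by
Lemma~\ref{lem:key}, and the last by taking maxima on both sides of an equation.
We also dispense with the Lagrange multiplier arguments that DS use for the
restricted estimators.

Several ingredients are taken from DS: the separation of the regressors into
nearly integrated and stable parts, the resulting quadratic form of the
likelihood, and the use of its curvature to bound maximisers (their Lemmas~A.4,
C.2 and~C.3). They also observe that \eqref{eq:eig} is linear in $\PHI$, and use
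this for computation (their Appendix~F.1), though they do not base their limit
theory on it. Fixing the cointegrating vectors so as to leave a linear
regression is of course standard (Johansen, 1995, Ch.~6). Subtracting two
eigenvector equations is likewise a classical device (see Stewart and Sun, 1990,
Ch.~V), whose differential form underlies Lemma~B.2 of DS. Our contribution is
to solve for $\PHI$ first, and to notice that one left multiplier then recovers
both blocks of $\theta$.

The limits of sample moments in Appendix~\ref{app:asy} are of the kind
established by Phillips (1988), and we claim no novelty for them. Among related
studies, Franchi and Johansen (2017) analyse maximum likelihood under a
different parametrisation of the near unit roots; Hallin, van den Akker and
Werker (2012) describe the local likelihood structure of error correction
models, with a view to testing their rank; and Holberg and Ditlevsen (2023) give
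uniform approximations to the sample moments of a first-order VAR. These papers
concern parameters other than $\theta(\PHI)$.

\section{Estimation and inference}

\subsection{Formulation of the problem}

\subsubsection{Model likelihood}

After an intercept and trend are concentrated out, the Gaussian
(quasi-)loglikelihood is, up to a constant,
\[
\ell_{n}(\PHI,\Sigma)\defeq-\frac{n}{2}\log\det\Sigma
-\frac{1}{2}\min_{m,d}\sum_{t=1}^{n}
\Bigl\|y_{t}-m-dt-\sum_{i=1}^{k}\Phi_{i}y_{t-i}\Bigr\|_{\Sigma^{-1}}^{2}.
\]
Let $\ell_{n}^{\ast}(\PHI)\defeq\ell_{n}(\PHI,\hat{\Sigma}_{n})$, where
$\hat{\Sigma}_{n}$ is the sample variance of the unrestricted OLS residuals.

\subsubsection{Local-to-unity asymptotics}

The true coefficients $\PHI_{n}$ vary with $n$, and a subscript $n$ marks the
corresponding matrices in \eqref{eq:spectral}.

\begin{assLOC}
\textup{DGP} holds, and $\PHI=\PHI_{n}\in\Pset$ in \eqref{eq:dgp}, where:
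\begin{enumerate}[label=\textup{LOC\arabic*},leftmargin=1.7cm]
\item $\theta(\PHI_{n})=\theta_{n}\defeq\col\{A_{0},\Lambda_{n}\}$ with
$\Lambda_{n}\defeq I_{q}+n^{-1}C$, for fixed real matrices $A_{0}$ and $C$;
\item $R_{\st}$ and $\Lambda_{\st}$ do not depend on $n$, and $\Lambda_{\st}$
has spectral radius less than one; and
\item $L_{n,\lu}$ converges to a matrix $L_{\lu}$ of rank $q$.
\end{enumerate}
\end{assLOC}

These are the assumptions of DS, less their exclusion of explosive roots, which
we do not need. They imply that $\PHI_{n}$ and $L_{n,\st}$ have limits
$\PHI_{0}$ and $L_{\st}$ (Lemma~\ref{lem:limits}). With
$\beta^{\T}\defeq[I_{r},-A_{0}]$, define the $p\times p$ matrices
\begin{equation}
K\defeq\begin{bmatrix}\mathcal{J}\\ L_{\lu}^{\T}\end{bmatrix}
\defeq\begin{bmatrix}\beta^{\T}R_{\st}(I-\Lambda_{\st})^{-1}L_{\st}^{\T}\\
L_{\lu}^{\T}\end{bmatrix},\qquad
\Omega\defeq K\Sigma K^{\T}.
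\label{eq:K}
\end{equation}
Let $E$ be a Brownian motion with variance $\Sigma$, and set\footnote{Stochastic
integrals of $\Zb_{C}(u)=Z_{C}(u)-\mu_{0}-\mu_{1}u$ are taken term by term, with
the random coefficients $\mu_{0}$ and $\mu_{1}$ placed outside the integral.}
\[
Z_{C}(u)\defeq\int_{0}^{u}\e^{C(u-\tau)}L_{\lu}^{\T}\,\dd E(\tau),\qquad
B\defeq\int(\dd E)\Zb_{C}^{\T},\qquad
M\defeq\int\Zb_{C}\Zb_{C}^{\T}.
\]

\subsection{Asymptotics of the loglikelihood ratio process}
\label{sec:lr}

We measure the departure of $\PHI$ from $\PHI_{n}$ by
\begin{equation}
U\defeq n(\PHI-\PHI_{n})\bR_{n,\lu},\qquad
V\defeq n^{1/2}(\PHI-\PHI_{n})\bR_{\st},\qquad
\Pi\defeq n\{\theta(\PHI)-\theta_{n}\},
\label{eq:local}
\end{equation}
the last of which is defined when $\PHI\in\Pset$. The local parameters of DS are
$\pi\defeq\vek\Pi$ and $f\defeq\vek V$. For large $n$, a given $(\pi,f)$
corresponds to exactly one $\PHI\in\Pset$ (Lemma~\ref{lem:key}), and we write
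$\ell_{n}(\pi,f)$ and $\ell_{n}^{\ast}(\pi,f)$ for the values of
$\ell_{n}(\PHI,\Sigma)$ and $\ell_{n}^{\ast}(\PHI)$ there. The concentrated
loglikelihood $\ell_{n}^{\ast}(\pi)$ is the supremum of $\ell_{n}^{\ast}(\PHI)$
over all $\PHI\in\Pset$ having the given $\pi$; we shall see that it is attained
w.p.a.1.

The VAR is to be compared with the following predictive regression.

\begin{assPR}
For some $A_{\pr}\in\reals^{r\times q}$, and with $z_{\pr,0}=0$,
\[
\begin{bmatrix}y_{\pr,t}\\ z_{\pr,t}\end{bmatrix}
=\begin{bmatrix}A_{\pr}\\ \Lambda_{n}\end{bmatrix}z_{\pr,t-1}+\xi_{t},
\qquad\xi_{t}\sim_{\mathrm{i.i.d.}}\mathrm{N}[0,\Omega].
\]
\end{assPR}

With $\Omega$ known, and an intercept and trend again concentrated out, its
loglikelihood at the coefficient matrix $\col\{A_{\pr},\Lambda_{n}\}+n^{-1}\Pi$
is, up to a constant,
\begin{equation}
\ell_{n}^{\pr}(\pi)\defeq-\frac{1}{2}\min_{m,d}\sum_{t=1}^{n}
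\norm{\xi_{t}-m-dt-n^{-1}\Pi z_{\pr,t-1}}_{\Omega^{-1}}^{2}.
\label{eq:prlike}
\end{equation}
Part~(i) of the next result is Theorem~3.1 of DS. All the theorems are proved in
Appendix~\ref{app:proofs}.

\begin{thm}
\label{thm:main}
Under \textup{LOC} and \textup{PR}, $K$ is nonsingular, and the following hold.
\begin{enumerate}
\item Each of the processes
\[
\ell_{n}(\pi,f)-\ell_{n}(0,f),\qquad
\ell_{n}^{\ast}(\pi)-\ell_{n}^{\ast}(0),\qquad
\ell_{n}^{\pr}(\pi)-\ell_{n}^{\pr}(0)
\]
converges, in the sense of finite-dimensional distributions, to
$Q(\pi)\defeq S^{\T}\pi-\tfrac{1}{2}\pi^{\T}H\pi$, where
\[
S\defeq\int[\Zb_{C}\otimes\Omega^{-1/2}\,\dd W],\qquad
H\defeq M\otimes\Omega^{-1},
\]
and $W\defeq\Omega^{-1/2}KE$ is a standard Brownian motion.
\item There exist $(S_{n},H_{n})\wkc(S,H)$ such that the first two processes
both differ from
$Q_{n}(\pi)\defeq S_{n}^{\T}\pi-\tfrac{1}{2}\pi^{\T}H_{n}\pi$ by $o_{p}(1)$,
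uniformly over $(\pi,f)$ in any bounded set.
\end{enumerate}
\end{thm}

The reason for the result can be seen from the VAR residual. Write
$\bx_{t}=\bR_{n,\lu}z_{t}+\bR_{\st}s_{t}$, where
$z_{t}\defeq\bL_{n,\lu}^{\T}\bx_{t}$ is nearly integrated and
$s_{t}\defeq\bL_{n,\st}^{\T}\bx_{t}$ is stable. Then
\begin{equation}
x_{t}-\PHI\bx_{t-1}=\varepsilon_{t}-n^{-1}Uz_{t-1}-n^{-1/2}Vs_{t-1}.
\label{eq:resid}
\end{equation}
Lemma~\ref{lem:key} shows that $KU=\Pi+o(1)$. After premultiplication by $K$,
the first two terms on the right therefore approximate the residual in
\eqref{eq:prlike}, while the regressor in the third is asymptotically orthogonal
to $z_{t-1}$.

\subsection{Likelihood-based inference}
\label{sec:inference}

\subsubsection{ML estimators}

Fixing elements of $A$ or $\Lambda_{\lu}$ at their true values sets coordinates
of $\pi$ to zero. Theorem~\ref{thm:main}(ii) thus reduces the study of
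restricted estimators to the maximisation of $Q$ over a subspace. Let
$\hat{\PHI}_{n}$ maximise $\ell_{n}^{\ast}$ over $\reals^{p\times kp}$, and let
$\hat{\PHI}_{n\mid\Lambda_{n}}$ maximise it over
$\{\PHI\in\Pset\mid\Lambda_{\lu}(\PHI)=\Lambda_{n}\}$. Put
$\alpha\defeq(I_{p}-\sum_{i=1}^{k}\Phi_{0,i})\beta(\beta^{\T}\beta)^{-1}$. The
following is Theorem~3.2 of DS (Theorem~3.1 in the 2020 version).

\begin{thm}
\label{thm:est}
Under \textup{LOC}, both estimators exist and lie in $\Pset$ w.p.a.1, and:
\begin{enumerate}
\item $n\{\theta(\hat{\PHI}_{n})-\theta_{n}\}\wkc KBM^{-1}$;
\item $n\vek\{A(\hat{\PHI}_{n\mid\Lambda_{n}})-A_{0}\}$ has a mixed normal
limit, with mean zero and conditional variance
\begin{equation}
M^{-1}\otimes(\alpha^{\T}\Sigma^{-1}\alpha)^{-1}
=M^{-1}\otimes\mathcal{J}L_{\perp}(L_{\perp}^{\T}\Sigma^{-1}L_{\perp})^{-1}
L_{\perp}^{\T}\mathcal{J}^{\T},
\label{eq:mnvar}
\end{equation}
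where $L_{\perp}$ is any $p\times r$ matrix of rank $r$ with
$L_{\lu}^{\T}L_{\perp}=0$.
\end{enumerate}
\end{thm}

\subsubsection{Likelihood ratio tests}

Let $\hat{\PHI}_{n\mid\Lambda_{n},a}$ be the maximiser when the $(i,j)$ element
of $A(\PHI)$ is also fixed at its true value. Put
$\Delta\defeq L_{\lu}^{\T}\Sigma L_{\lu}$,
$C_{\ast}\defeq\Delta^{-1/2}C\Delta^{1/2}$ and
$Z_{\ast}(u)\defeq\int_{0}^{u}\e^{C_{\ast}(u-\tau)}\dd W_{\ast}(\tau)$, where
$W_{\ast}$ is a $q$-dimensional standard Brownian motion.

\begin{thm}
\label{thm:tests}
Under \textup{LOC},
\begin{align}
2[\ell_{n}^{\ast}(\hat{\PHI}_{n})-\ell_{n}^{\ast}(\hat{\PHI}_{n\mid\Lambda_{n}})]
&\wkc\tr\biggl\{\int(\dd W_{\ast})\Zb_{\ast}^{\T}
\Bigl(\int\Zb_{\ast}\Zb_{\ast}^{\T}\Bigr)^{-1}
\int\Zb_{\ast}(\dd W_{\ast})^{\T}\biggr\},\label{eq:lr1}\\
2[\ell_{n}^{\ast}(\hat{\PHI}_{n\mid\Lambda_{n}})
-\ell_{n}^{\ast}(\hat{\PHI}_{n\mid\Lambda_{n},a})]&\wkc\chi_{1}^{2}.
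\label{eq:lr2}
\end{align}
\end{thm}

This is Theorem~3.3 of DS, in the form in which they prove it.\footnote{When
defining the statistic in \eqref{eq:lr1}, DS confine $\Lambda_{\lu}$ to a set
$\mathscr{L}$ under the alternative, whereas their proof uses the unrestricted
maximum, as we do. The distinction matters if the constraint binds in the limit,
a case covered by \eqref{eq:maxima} below. For example, if $q=1$, $C=0$ and
$\mathscr{L}=[\rho,1]$ with $\rho<1$, then the limit in \eqref{eq:lr1} must be
multiplied by the indicator of $\{\int\Zb_{\ast}\,\dd W_{\ast}<0\}$.}

\section{Conclusion}

The quasi-cointegrating relationships and dominant roots are complicated
functions of the VAR coefficients, but the coefficients that produce given
values of them solve a linear system. By working in this direction, we have
obtained the equivalence with predictive regression from one matrix identity and
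the standard limits of sample moments. The distribution theory for estimators
and tests then comes from the same quadratic approximation.

\section{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
\item \textsc{Cavanagh, C. L., G. Elliott and J. H. Stock} (1995): ``Inference
in models with nearly integrated regressors,'' \emph{Econometric Theory}, 11,
1131--1147.
\item \textsc{Duffy, J. A. and J. R. Simons} (2020): ``The cointegrated VAR
without unit roots: representation theory and asymptotics,'' arXiv:2002.08092,
version of February 2020.
\item \textsc{Duffy, J. A. and J. R. Simons} (2023): ``Cointegration without
unit roots,'' arXiv:2002.08092, version of April 2023.
\item \textsc{Elliott, G.} (1998): ``On the robustness of cointegration methods
when regressors almost have unit roots,'' \emph{Econometrica}, 66, 149--158.
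\item \textsc{Elliott, G., U. K. M\"uller and M. W. Watson} (2015): ``Nearly
optimal tests when a nuisance parameter is present under the null hypothesis,''
\emph{Econometrica}, 83, 771--811.
\item \textsc{Franchi, M. and S. Johansen} (2017): ``Improved inference on
cointegrating vectors in the presence of a near unit root using adjusted
quantiles,'' \emph{Econometrics}, 5(2), 1--20.
\item \textsc{Hallin, M., R. van den Akker and B. J. M. Werker} (2012):
``Rank-based tests of the cointegrating rank in semiparametric error correction
models,'' SFB 823 Discussion Paper 56/2012.
\item \textsc{Holberg, C. and S. Ditlevsen} (2023): ``Uniform inference for
cointegrated vector autoregressive processes,'' arXiv:2306.03632.
\item \textsc{Jansson, M. and M. J. Moreira} (2006): ``Optimal inference in
regression models with nearly integrated regressors,'' \emph{Econometrica}, 74,
681--714.
\item \textsc{Johansen, S.} (1995): \emph{Likelihood-Based Inference in
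Cointegrated Vector Autoregressive Models}, Oxford University Press.
\item \textsc{Kurtz, T. G. and P. Protter} (1991): ``Weak limit theorems for
stochastic integrals and stochastic differential equations,'' \emph{Annals of
Probability}, 19, 1035--1070.
\item \textsc{Phillips, P. C. B.} (1988): ``Regression theory for
near-integrated time series,'' \emph{Econometrica}, 56, 1021--1043.
\item \textsc{Stewart, G. W. and J.-G. Sun} (1990): \emph{Matrix Perturbation
Theory}, Academic Press.
\end{list}

\appendix
\part*{Appendices}
\addcontentsline{toc}{part}{Appendices}

We assume LOC in all that follows.

\section{Representation theory}
\label{app:rep}

The lemmas of this appendix are deterministic. The first unpacks LOC, and the
second is the main step of the paper. The third is needed only for
Theorems~\ref{thm:est} and~\ref{thm:tests}. Put
$\theta_{0}\defeq\col\{A_{0},I_{q}\}$, and partition
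$\Pi=\col\{\Pi_{A},\Pi_{\Lambda}\}$ in the same way.

\begin{lem}
\label{lem:limits}
$\bR_{n}$, $\bL_{n}$ and $\PHI_{n}$ have limits $\bR_{0}$, $\bL_{0}$ and
$\PHI_{0}$, with $\bL_{0}^{\T}=\bR_{0}^{-1}$ and
$F_{0}\defeq F(\PHI_{0})=\bR_{0}\diag\{I_{q},\Lambda_{\st}\}\bL_{0}^{\T}$.
\end{lem}

\begin{lem}
\label{lem:key}
$K$ is nonsingular. Given a bounded set $\mathcal{B}$, for all large $n$ each
$(\pi,f)\in\mathcal{B}$ corresponds to exactly one $\PHI\in\Pset$. This $\PHI$
is continuous in $(\pi,f)$, has $U=0$ when $\pi=0$, and satisfies
$U=K^{-1}\Pi+o(1)$ uniformly on $\mathcal{B}$.
\end{lem}

\begin{lem}
\label{lem:converse}\leavevmode
\begin{enumerate}
\item Given $b<\infty$, for all large $n$ every $\PHI\in\reals^{p\times kp}$
with $\norm{[U,V]}\leq b$ lies in $\Pset$, and has $\norm{\pi}\leq2b\norm{K}$.
\item $K\alpha=\col\{I_{r},0\}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:limits}]
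Since $\bR_{n}\to\bR_{0}\defeq[\bR_{\lu}(\theta_{0}),\bR_{\st}]$, it suffices by
\eqref{eq:spectral} to show that $\bR_{0}$ is nonsingular. Let $N$ be a basis
matrix for the orthogonal complement of the columns of $\bR_{\st}$, and $N_{1}$
its first $p$ rows. Then $\bL_{n,\lu}=NG_{n}$ for some $q\times q$ matrix
$G_{n}$. As $N_{1}G_{n}\to L_{\lu}$, which has rank $q$, $N_{1}$ has rank $q$
and $G_{n}$ converges. So $\bL_{n,\lu}$ has a limit, which satisfies
$\bL_{0,\lu}^{\T}\bR_{0}=[I_{q},0]$. A null vector of $\bR_{0}$ must therefore
vanish in its first $q$ coordinates, and then also in the rest, because
$\bR_{\st}$ has full column rank.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
All limits in this proof are uniform on $\mathcal{B}$.

\emph{Solving for $\PHI$.} Put
$\theta=\col\{A,\Lambda\}\defeq\theta_{n}+n^{-1}\Pi$. By \eqref{eq:eig} and
\eqref{eq:local}, any $\PHI\in\Pset$ that corresponds to $(\pi,f)$ solves
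\begin{equation}
\PHI\,[\bR_{\lu}(\theta),\ \bR_{\st}]
=[R_{\lu}(\theta)\Lambda^{k},\ \PHI_{n}\bR_{\st}+n^{-1/2}V].
\label{eq:system}
\end{equation}
The square matrix on the left tends to $\bR_{0}$, and the right side tends to
$\lim\PHI_{n}\bR_{n}=\PHI_{0}\bR_{0}$. So for large $n$ there is a unique
solution, which is continuous in $(\pi,f)$ and tends to $\PHI_{0}$. By the
continuity of eigenvalues, $q$ of its roots tend to one, and the others tend to
the eigenvalues of $\Lambda_{\st}$. By \eqref{eq:eig}, the $q$ eigenvalues of
$\Lambda$ are among these roots, counting multiplicities. Since they tend to
one, they are the dominant roots. Thus $\PHI\in\Pset$ and $\theta(\PHI)=\theta$,
as required. If $\pi=0$, the first block of \eqref{eq:system} reads
$\PHI\bR_{n,\lu}=\PHI_{n}\bR_{n,\lu}$, so $U=0$.

\emph{Computing $U$.} Let $D\defeq n\{\bR_{\lu}(\theta)-\bR_{n,\lu}\}$. Its last
$p$ rows are $\col\{\Pi_{A},0\}$, and $D=O(\norm{\Pi})$ because
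$\bR_{\lu}(\cdot)$ is a polynomial. Subtracting
$F(\PHI_{n})\bR_{n,\lu}=\bR_{n,\lu}\Lambda_{n}$ from
$F(\PHI)\bR_{\lu}(\theta)=\bR_{\lu}(\theta)\Lambda$, and multiplying by $n$,
gives
\begin{equation}
\begin{bmatrix}U\\ 0\end{bmatrix}
=\bR_{n,\lu}\Pi_{\Lambda}+D\Lambda-F(\PHI)D
=\bR_{0,\lu}\Pi_{\Lambda}+(I-F_{0})D+o(\norm{\Pi}).
\label{eq:subtract}
\end{equation}
Now $K$ consists of the first $p$ columns of
$\bK\defeq\col\{\beta^{\T}R_{\st}(I-\Lambda_{\st})^{-1}\bL_{0,\st}^{\T},\
\bL_{0,\lu}^{\T}\}$. From $\bL_{0}^{\T}\bR_{0}=I$ and
$I-F_{0}=\bR_{\st}(I-\Lambda_{\st})\bL_{0,\st}^{\T}$, we get
\begin{equation}
\bK\bR_{0,\lu}=\begin{bmatrix}0\\ I_{q}\end{bmatrix},\qquad
\bK(I-F_{0})=\begin{bmatrix}\beta^{\T}R_{\st}\bL_{0,\st}^{\T}\\ 0\end{bmatrix}
=\begin{bmatrix}\beta^{\T}\\ 0\end{bmatrix}[0,\dots,0,I_{p}].
\label{eq:bK}
\end{equation}
For the final equality, premultiply the last $p$ rows of
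$\bR_{0}\bL_{0}^{\T}=I$ by $\beta^{\T}$, and use
$\beta^{\T}R_{\lu}(\theta_{0})=0$. Premultiplying \eqref{eq:subtract} by $\bK$
therefore yields
\begin{equation}
KU=\begin{bmatrix}0\\ \Pi_{\Lambda}\end{bmatrix}
+\begin{bmatrix}\Pi_{A}\\ 0\end{bmatrix}+o(\norm{\Pi})=\Pi+o(\norm{\Pi}).
\label{eq:key}
\end{equation}
As $\mathcal{B}$ was arbitrary, every $\Pi\in\reals^{p\times q}$ lies in the
closure of the range of the linear map $U\mapsto KU$. This map is thus onto, so
$K$ is nonsingular and $U=K^{-1}\Pi+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
\textbf{(i).} Limits here are uniform over $\norm{[U,V]}\leq b$. We have
$\PHI=\PHI_{n}+[n^{-1}U,n^{-1/2}V]\bL_{n}^{\T}\to\PHI_{0}$. So eventually
$|\lambda_{q}|>|\lambda_{q+1}|$, and the real polynomial
$g(\lambda)\defeq\prod_{i>q}(\lambda-\lambda_{i})$ tends to
$\det(\lambda I-\Lambda_{\st})$. By the Cayley--Hamilton theorem, the columns of
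$g(F(\PHI))\bR_{0,\lu}$ lie in the $q$-dimensional invariant subspace belonging
to the dominant roots. This matrix tends to $\det(I-\Lambda_{\st})\bR_{0,\lu}$,
so its last $q$ rows are eventually invertible. Postmultiplying by their inverse
gives a basis matrix $X\to\bR_{0,\lu}$ for that subspace, ending in $I_{q}$.
Then $F(\PHI)X=X\Lambda$ for some $\Lambda$, and the last $q$ rows of this
equation show that $\Lambda\to I_{q}$. Hence $\PHI\in\Pset$ and
$\theta(\PHI)\to\theta_{0}$. The derivation of \eqref{eq:key} used only that
$\PHI\to\PHI_{0}$ and $\theta(\PHI)\to\theta_{0}$, and so eventually
$\norm{\Pi}\leq2\norm{KU}$.

\textbf{(ii).} Premultiply
$(I-F_{0})\col\{I_{p},\dots,I_{p}\}=\col\{I_{p}-\sum_{i}\Phi_{0,i},\,0\}$ by
$\bK$. By \eqref{eq:bK}, this gives
$K(I_{p}-\sum_{i}\Phi_{0,i})=\col\{\beta^{\T},0\}$, and the claim follows.
\end{proof}

\section{Asymptotics}
\label{app:asy}

By \eqref{eq:spectral}, the regressors in \eqref{eq:resid} start at zero and
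follow
\begin{equation}
z_{t}=\Lambda_{n}z_{t-1}+L_{n,\lu}^{\T}\varepsilon_{t},\qquad
s_{t}=\Lambda_{\st}s_{t-1}+L_{n,\st}^{\T}\varepsilon_{t}.
\label{eq:zs}
\end{equation}
With $w_{t}\defeq\col\{n^{-1}\bar{z}_{t-1},\,n^{-1/2}\bar{s}_{t-1}\}$, define
\[
B_{n}=[B_{n,z},B_{n,s}]\defeq\sum\varepsilon_{t}w_{t}^{\T},\qquad
M_{n}=\begin{bmatrix}M_{n,zz}&M_{n,zs}\\ M_{n,sz}&M_{n,ss}\end{bmatrix}
\defeq\sum w_{t}w_{t}^{\T}.
\]

\begin{lem}
\label{lem:moments}\leavevmode
\begin{enumerate}
\item $(B_{n,z},M_{n,zz})\wkc(B,M)$, and $M$ is a.s.\ positive definite.
\item $M_{n,sz}\inprob0$, $M_{n,ss}\inprob\Gamma$ for a positive definite
$\Gamma$, $B_{n,s}=O_{p}(1)$, and $\hat{\Sigma}_{n}\inprob\Sigma$.
\end{enumerate}
\end{lem}

The lemma is standard, but we prove it so that it is clear that second moments
suffice. We use Donsker's theorem, by which
$E_{n}(u)\defeq n^{-1/2}\sum_{t\leq nu}\varepsilon_{t}\wkc E(u)$ on $D[0,1]$,
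and the following special case of Kurtz and Protter (1991, Thm~2.2). Suppose
that $v_{t}=v_{n,t}$ is a function of $\varepsilon_{1},\dots,\varepsilon_{t-1}$,
and that $(E_{n}(u),v_{\lfloor nu\rfloor+1})\wkc(E(u),v(u))$ on $D[0,1]$, with
$v$ continuous. Then
$n^{-1/2}\sum\varepsilon_{t}v_{t}^{\T}\wkc\int(\dd E)v^{\T}$, jointly with that
convergence.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
\textbf{(i).} Summation by parts gives
\[
n^{-1/2}z_{t}=L_{n,\lu}^{\T}E_{n}(t/n)
+\frac{C}{n}\sum_{j=1}^{t-1}\Lambda_{n}^{t-1-j}L_{n,\lu}^{\T}E_{n}(j/n),
\]
and $\max_{j\leq n}\norm{\Lambda_{n}^{j}-\e^{Cj/n}}\to0$. By the continuous
mapping theorem, jointly with $E_{n}\wkc E$,
\[
n^{-1/2}z_{\lfloor nu\rfloor}\wkc L_{\lu}^{\T}E(u)
+C\int_{0}^{u}\e^{C(u-\tau)}L_{\lu}^{\T}E(\tau)\,\dd\tau=Z_{C}(u).
\]
So for $v_{t}\defeq\col\{1,t/n,n^{-1/2}z_{t-1}\}$ and
$v(u)\defeq\col\{1,u,Z_{C}(u)\}$,
\begin{equation}
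\Bigl(n^{-1/2}\sum\varepsilon_{t}v_{t}^{\T},\ n^{-1}\sum v_{t}v_{t}^{\T}\Bigr)
\wkc\Bigl(\int(\dd E)v^{\T},\ \int vv^{\T}\Bigr).
\label{eq:vlim}
\end{equation}
Partialling out the first two coordinates gives the stated convergence. If
$a^{\T}Ma=0$, then $a^{\T}Z_{C}(u)$ is affine in $u$. But $Z_{C}$ a.s.\ has the
positive definite quadratic variation matrix $L_{\lu}^{\T}\Sigma L_{\lu}$, which
forces $a=0$.

\textbf{(ii).} By \eqref{eq:zs}, the second moments of $s_{t}$, $v_{t}$ and
$n^{1/2}(v_{t+1}-v_{t})$ are bounded, uniformly in $n$ and $t\leq n+1$. Sums of
the martingale differences $\varepsilon_{t}s_{t-1}^{\T}$ and
$\varepsilon_{t}v_{t}^{\T}$ are therefore $O_{p}(n^{1/2})$. Summation by parts
and the Cauchy--Schwarz inequality then give
\[
(I-\Lambda_{\st})\sum s_{t-1}v_{t}^{\T}
=L_{n,\st}^{\T}\sum\varepsilon_{t}v_{t}^{\T}-s_{n}v_{n+1}^{\T}
+\sum s_{t}(v_{t+1}-v_{t})^{\T}=O_{p}(n^{1/2}),
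\]
so $n^{-1}\sum s_{t-1}v_{t}^{\T}\inprob0$.

Next extend $\{\varepsilon_{t}\}$ to $t\leq0$, and let
$s_{t}^{\circ}\defeq\sum_{j\geq0}\Lambda_{\st}^{j}L_{\st}^{\T}\varepsilon_{t-j}$,
which is stationary and ergodic, with variance $\Gamma$, say. As
$\expect\norm{s_{t}-s_{t}^{\circ}}^{2}
=O(\norm{L_{n,\st}-L_{\st}}^{2}+\norm{\Lambda_{\st}^{t}}^{2})$, the ergodic
theorem yields $n^{-1}\sum s_{t-1}s_{t-1}^{\T}\inprob\Gamma$. If
$a^{\T}\Gamma a=0$, then
$0=a^{\T}\Lambda_{\st}^{j}L_{\st}^{\T}=a^{\T}\bL_{0,\st}^{\T}F_{0}^{j}G$ for all
$j\geq0$, where $G\defeq\col\{I_{p},0\}$. The matrix
$[G,F_{0}G,\dots,F_{0}^{k-1}G]$ is block triangular with identity matrices on
its diagonal, so $\bL_{0,\st}a=0$, and $a=0$.

Thus the sample second moment matrix of $\col\{v_{t},s_{t-1}\}$ has the
nonsingular limit $\diag\{\int vv^{\T},\Gamma\}$, and the sum of the products of
this vector with $\varepsilon_{t}^{\T}$ is $O_{p}(n^{1/2})$. Partialling out the
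constant and trend gives the first three claims. Finally, the OLS residuals of
the VAR are those from regressing $\varepsilon_{t}$ on $\col\{v_{t},s_{t-1}\}$,
whence
$\hat{\Sigma}_{n}=n^{-1}\sum\varepsilon_{t}\varepsilon_{t}^{\T}+O_{p}(n^{-1})
\inprob\Sigma$.
\end{proof}

\section{Proofs of theorems}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$K$ is nonsingular by Lemma~\ref{lem:key}. Take
$S_{n}\defeq\vek(\Omega^{-1}KB_{n,z})$ and
$H_{n}\defeq M_{n,zz}\otimes\Omega^{-1}$, so that
\[
Q_{n}(\pi)=\tr\bigl[\Omega^{-1}
\{KB_{n,z}\Pi^{\T}-\tfrac{1}{2}\Pi M_{n,zz}\Pi^{\T}\}\bigr].
\]
By Lemma~\ref{lem:moments}(i), $(S_{n},H_{n})\wkc(S,H)$. For the first two
processes it is therefore enough to prove part~(ii).

\emph{The first process.} Concentrating out $(m,d)$ removes $\mu$ and $\delta$,
and replaces the residual \eqref{eq:resid} by
$\bar{\varepsilon}_{t}-[U,V]w_{t}$. So for every $\PHI$, and for
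$\tilde{\Sigma}$ equal to either $\Sigma$ or $\hat{\Sigma}_{n}$,
\begin{equation}
\ell_{n}(\PHI,\tilde{\Sigma})-\ell_{n}(\PHI_{n},\tilde{\Sigma})
=\tr\bigl[\tilde{\Sigma}^{-1}
\{B_{n}[U,V]^{\T}-\tfrac{1}{2}[U,V]M_{n}[U,V]^{\T}\}\bigr].
\label{eq:quad}
\end{equation}
By Lemma~\ref{lem:key}, moving from $(0,f)$ to $(\pi,f)$ changes $[0,V]$ into
$[U,V]$, where $U=K^{-1}\Pi+o(1)$. By Lemma~\ref{lem:moments}, this changes
\eqref{eq:quad} by
\begin{equation}
\tr\bigl[\tilde{\Sigma}^{-1}\{B_{n,z}U^{\T}-\tfrac{1}{2}UM_{n,zz}U^{\T}
-VM_{n,sz}U^{\T}\}\bigr]=Q_{n}(\pi)+o_{p}(1),
\label{eq:change}
\end{equation}
uniformly on bounded sets. Taking $\tilde{\Sigma}=\Sigma$ gives the claim.

\emph{The second process.} Now take $\tilde{\Sigma}=\hat{\Sigma}_{n}$. By
Lemma~\ref{lem:moments}, \eqref{eq:quad} is a concave quadratic in $[U,V]$ whose
linear coefficient and inverse Hessian are $O_{p}(1)$. Hence for any nonnegative
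$c_{n}=O_{p}(1)$,
\begin{equation}
\sup\bigl\{\norm{[U,V]}\bigm|
\ell_{n}^{\ast}(\PHI)\geq\ell_{n}^{\ast}(\PHI_{n})-c_{n}\bigr\}=O_{p}(1).
\label{eq:level}
\end{equation}
Let $\pi$ range over a ball centred at zero. By \eqref{eq:change}, there is such
a $c_{n}$ for which
$\ell_{n}^{\ast}(\pi,0)\geq\ell_{n}^{\ast}(\PHI_{n})-c_{n}$ throughout the ball.
Given $\epsilon>0$, \eqref{eq:level} thus provides a $b<\infty$ such that, for
large $n$ and with probability at least $1-\epsilon$,
\[
\ell_{n}^{\ast}(\pi)=\max_{\norm{f}\leq b}\ell_{n}^{\ast}(\pi,f)
\qquad\text{for all $\pi$ in the ball.}
\]
But \eqref{eq:change} says that
$\ell_{n}^{\ast}(\pi,f)=\ell_{n}^{\ast}(0,f)+Q_{n}(\pi)+o_{p}(1)$, uniformly
over these $(\pi,f)$. Maximising both sides over $\norm{f}\leq b$ gives the
claim, since $\epsilon$ was arbitrary.

\emph{The third process.} Under PR, $\varepsilon_{t}\defeq K^{-1}\xi_{t}$ is
i.i.d.\ with variance $\Sigma$, and
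$z_{\pr,t}=\Lambda_{n}z_{\pr,t-1}+L_{\lu}^{\T}\varepsilon_{t}$. Expanding
\eqref{eq:prlike} shows that $\ell_{n}^{\pr}(\pi)-\ell_{n}^{\pr}(0)$ is exactly
$Q_{n}(\pi)$, computed from $(\varepsilon_{t},z_{\pr,t})$.
Lemma~\ref{lem:moments}(i) applies, because its proof used only the first
recursion in \eqref{eq:zs} and $L_{n,\lu}\to L_{\lu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $T_{n}\subseteq\reals^{pq}$ be closed sets containing zero. By
\eqref{eq:level} and Lemma~\ref{lem:converse}(i), the $\PHI$ for which
$\ell_{n}^{\ast}(\PHI)\geq\ell_{n}^{\ast}(\PHI_{n})$ all lie in $\Pset$ w.p.a.1,
and their values of $(\pi,f)$ are uniformly $O_{p}(1)$. This applies in
particular to the OLS estimator $\hat{\PHI}_{n}$. By the continuity in
Lemma~\ref{lem:key}, the maximum of $\ell_{n}^{\ast}(\PHI)$ subject to
$\pi\in T_{n}$ is thus attained w.p.a.1, and any maximiser has
$\pi=\hat{\pi}_{n}=O_{p}(1)$. A maximiser $\tilde{\pi}_{n}$ of $Q_{n}$ over
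$T_{n}$ is also $O_{p}(1)$, since $Q_{n}(\tilde{\pi}_{n})\geq0$. Applying
Theorem~\ref{thm:main}(ii) at these two points gives
\begin{equation}
\max_{\pi\in T_{n}}\ell_{n}^{\ast}(\pi)-\ell_{n}^{\ast}(0)
=Q_{n}(\hat{\pi}_{n})+o_{p}(1)=\max_{\pi\in T_{n}}Q_{n}(\pi)+o_{p}(1).
\label{eq:maxima}
\end{equation}
If $T_{n}$ is a fixed subspace, then moreover
$\tfrac{1}{2}\norm{\hat{\pi}_{n}-\tilde{\pi}_{n}}_{H_{n}}^{2}
=Q_{n}(\tilde{\pi}_{n})-Q_{n}(\hat{\pi}_{n})=o_{p}(1)$. By the continuous
mapping theorem, $\hat{\pi}_{n}$ and \eqref{eq:maxima} then converge weakly,
jointly over finitely many subspaces, to the corresponding maximisers and maxima
of
\[
Q(\pi)=\tr\bigl[\Omega^{-1}\{KB\Pi^{\T}-\tfrac{1}{2}\Pi M\Pi^{\T}\}\bigr].
\]

\textbf{(i).} The unrestricted maximiser of $Q$ is $\Pi=KBM^{-1}$.

\textbf{(ii).} If $\Pi_{\Lambda}=0$, then $\Pi=K\alpha\Pi_{A}$ by
Lemma~\ref{lem:converse}(ii), and so
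\begin{equation}
Q(\pi)=\tr\bigl[\alpha^{\T}\Sigma^{-1}B\Pi_{A}^{\T}
-\tfrac{1}{2}\alpha^{\T}\Sigma^{-1}\alpha\,\Pi_{A}M\Pi_{A}^{\T}\bigr].
\label{eq:QA}
\end{equation}
This is maximised at
$\hat{\Pi}_{A}\defeq(\alpha^{\T}\Sigma^{-1}\alpha)^{-1}\alpha^{\T}\Sigma^{-1}BM^{-1}$.
By the same lemma, $\alpha^{\T}L_{\lu}=0$. The Brownian motion
$\alpha^{\T}\Sigma^{-1}E$ is therefore independent of $L_{\lu}^{\T}E$, and hence
of $Z_{C}$. Conditionally on $Z_{C}$, $\vek\hat{\Pi}_{A}$ is thus normal, with
mean zero and variance $M^{-1}\otimes(\alpha^{\T}\Sigma^{-1}\alpha)^{-1}$.
Finally, the right side of \eqref{eq:mnvar} is the same for every choice of
$L_{\perp}$. Since $\mathcal{J}\alpha=I_{r}$, we may take $L_{\perp}=\alpha$,
and it then equals the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
By \eqref{eq:maxima}, each statistic converges to twice the corresponding
difference between maxima of $Q$. If a strictly concave quadratic has Hessian
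$-h$ and maximiser $\hat{x}$, then setting the subvector $x_{J}$ to zero lowers
its maximum by
$\tfrac{1}{2}\hat{x}_{J}^{\T}[(h^{-1})_{JJ}]^{-1}\hat{x}_{J}$.

Apply this to \eqref{eq:QA}, with $J$ the $(i,j)$ entry of $\Pi_{A}$. There
$h^{-1}$ is the conditional variance of the conditionally normal vector
$\vek\hat{\Pi}_{A}$, and \eqref{eq:lr2} follows.

Now apply it to $Q$, with $J$ the entries of $\Pi_{\Lambda}$. Then
$\hat{x}_{J}=\vek(L_{\lu}^{\T}BM^{-1})$ and $(h^{-1})_{JJ}=M^{-1}\otimes\Delta$,
so the statistic in \eqref{eq:lr1} converges to
$\tr[\Delta^{-1}L_{\lu}^{\T}BM^{-1}B^{\T}L_{\lu}]$. With
$W_{\ast}\defeq\Delta^{-1/2}L_{\lu}^{\T}E$ we have
$Z_{C}=\Delta^{1/2}Z_{\ast}$, and this is the stated limit.
\end{proof}

\end{document}
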